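# Learning with errors and the computational limits of nonconvex compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chartrand and Staneva showed that $\ell^p$ minimization with small enough $p$ recovers $K$-sparse signals in $\mathbb R^N$ from $O(K)$ Gaussian measurements. We study how much of this gain an efficient algorithm can obtain from data given to $O(\log N)$ digits, assuming that learning with errors is hard. This assumption follows from the worst-case quantum hardness of lattice problems. Let $K=N^\theta$, and let the nonzero magnitudes be independent copies of $N^U$, where $U$ has a continuous density $f$ on $[0,a]$. As $\theta\to0$, the threshold for polynomial-time recovery tends to $\max_u\,[f(u)+\mathbb P(U>u)]$ measurements per nonzero entry, whereas exhaustive search succeeds at any ratio above one. For signals with nonzero entries $\pm1$, efficient recovery requires $(1-o(1))K\log(N/K)/\log K$ measurements. Consequently, for small $\theta$ and $p$ a small multiple of $1/\log K$, $\ell^p$ minimization is hard on random instances that have the restricted $p$-isometry property.

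## 1. Introduction

Compressive sensing asks for a $K$-sparse vector $x\in\mathbb R^N$, given an $M\times N$ matrix $\Phi$ and the measurements $b=\Phi x$. When $\Phi$ has independent Gaussian entries, $K+1$ measurements determine $x$, but the obvious decoder examines every possible support. Basis pursuit is efficient and uses $O(K\log(N/K))$ measurements [1]. Between these lies the nonconvex problem

$$\min_u\|u\|_p^p\quad\text{subject to }\Phi u=b,\qquad 0<p<1. \tag{1}$$

Chartrand and Staneva [2] proved that, with high probability, its solution is $x$ once

$$M\ge C_1(p)K+pC_2(p)K\log(N/K), \tag{2}$$

with $C_1$ and $C_2$ bounded. For uniform recovery this order is optimal [3]. Their experiments, however, improved very little for $p$ below $1/2$, and they suggested that their algorithm might need more measurements than the global minimizer does. We ask whether every efficient algorithm has this defect.

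Earlier work gives evidence but leaves the question open. Finding the sparsest solution is NP-hard [4], but the hard matrices are not Gaussian. For Gaussian matrices there are obstructions to local search [5] and to low-degree polynomials [6]. Gupte, Vafa and Vaikuntanathan [7] reduce lattice problems to sparse regression, either with ill-conditioned designs or with isotropic designs in a regime where the signal is not identifiable. We know of no earlier result based on worst-case assumptions that covers independent Gaussian entries and data that determine the signal.

We give two such results, assuming the hardness of learning with errors (LWE) and data with $O(\log N)$ digits. The first concerns signals with nonzero entries $\pm1$. If $K=N^\theta$, efficient recovery requires

$$M\ge(1-o(1))\frac{K\log(N/K)}{\log K}. \tag{3}$$

Thus no bound $M=CK$ with an absolute constant can be attained efficiently with Gaussian matrices. Under a subexponential form of the assumption, we may take $K$ to be a large power of $\log N$, and basis pursuit is then optimal to within a factor $O(\log\log N)$.

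The second and main result is an exact threshold. Suppose the nonzero magnitudes are independent copies of $N^U$, where $U$ has a continuous density $f$ on $[0,a]$. Define

$$m_*(f)=\max_{0\le u\le a}\Big[f(u)+\int_u^a f(s)\,ds\Big]. \tag{4}$$

Fix a ratio $m=M/K$ and then take $\theta$ sufficiently small. A greedy algorithm recovers the support if $m>m_*(f)$, and no efficient algorithm does so if $m<m_*(f)$. For example, log-uniform magnitudes in $[1,N^a]$ have threshold $1+1/a$. Exhaustive search works for every $m>1$.

## 2. Lattice problems and Gaussian matrices

A *Gaussian matrix* has independent $N(0,1)$ entries. We write $[\,\cdot\,]_P$ for entrywise rounding down to a multiple of $2^{-P}$. "With high probability" means with probability tending to one. Distances between probability laws are in total variation.

Our lower bounds hold for circuits, and hence for randomized algorithms. As is customary, we describe reductions with real numbers. Carrying them out with $\mathrm{poly}(N,P)$ digits changes the probabilities below negligibly.

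Let $\ell$ be a positive integer and $q\ge\ell^2$ a prime. The problem $\mathrm{LWE}(\ell,q)$ with $d$ samples is to distinguish

$$(A,\ As/q+e \bmod 1)\qquad\text{from}\qquad(A,u).$$

Here $A\in\{0,\dots,q-1\}^{d\times\ell}$, $s\in\{0,\dots,q-1\}^\ell$ and $u\in(\mathbb R/\mathbb Z)^d$ are uniform, $e\sim N(0,(\ell/q)^2I_d)$, and all are independent. The *advantage* of a test is the absolute difference of its two acceptance probabilities.

**Assumption P.** For every $C$, all sufficiently large $\ell$, and all primes $\ell^2\le q\le\ell^C$, no circuit of size $\ell^C$ has advantage at least $1/\ell^{C}$ for $\mathrm{LWE}(\ell,q)$, with any number of samples.

**Assumption S.** For some $c_0\in(0,1)$, the same holds with $\exp(\ell^{c_0})$ in place of $\ell^C$.

These are the usual polynomial and subexponential assumptions of lattice cryptography. They are supported by the following reduction.

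**Theorem 2.1** ([8, 9]). *There is a polynomial-time quantum reduction to $\mathrm{LWE}(\ell,q)$ from approximating the shortest independent vectors problem, on arbitrary $\ell$-dimensional lattices, within a factor $q\,(\log\ell)^{O(1)}$.*

In particular, assumption P holds unless polynomial-size quantum circuits can approximate that problem within a polynomial factor in the worst case.

Our basic tool says that a Gaussian measurement of an integer vector of norm $R$ is worth only about $\log_2R$ bits to an efficient algorithm, even when many more digits are supplied. The proof combines the "lossy" use of LWE from [10, 11] with the lifting of uniform variables to Gaussian ones used in [12].

**Theorem 2.2.** *Let $d,K\le n$, $R\ge1$ and $0<\nu\le1$. Let $\Psi$ be a $d\times n$ Gaussian matrix and $g\sim N(0,I_d)$. Let $v\in\mathbb Z^n$ be random, with $\|v\|_2\le R$ and with support a uniformly random $k$-set. Assume $\Psi,g,v$ are independent.*

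*A solver receives $\Psi$, the vector $z=\Psi v+\nu g$, and a hint. The hint is a function of $(\Psi,v,z)$ with values in a fixed set of size $h$. The solver succeeds if it outputs at most $K$ indices, at least $k_0$ of which lie in $\operatorname{supp}v$.*

*For every prime $q\ge\max(\ell^2,\ell n^3R/\nu)$, there is a test for $\mathrm{LWE}(\ell,q)$ whose advantage $\mathrm{Adv}$ satisfies*

$$\mathbb P(\text{success})\le n\,\mathrm{Adv}+h\,q^\ell(7R\log n)^d\,2^k(K/n)^{k_0}+O(1/n). \tag{5}$$

*The test samples $v$, computes the hint and runs the solver, once each, and does $\mathrm{poly}(n,\ell,\log q)$ further work.*

*Proof.* Put $\sigma=\sqrt{\log n}$, and let $\gamma_\sigma$ be the $N(0,\sigma^2)$ density. Given $V\in(\mathbb R/\mathbb Z)^{d\times n}$, draw each $W_{ij}$ independently from $\mathbb Z+V_{ij}$, with probabilities proportional to $\gamma_\sigma$. Set $\Psi=W/\sigma$, sample $v$ and $g$, and run the solver. Accept if it succeeds and $\|\Psi v\|_\infty\le2R\sqrt{\log n}$.

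First let $V$ be uniform. Poisson summation gives, uniformly in $t$,

$$\Theta(t):=\sum_{w\in\mathbb Z+t}\gamma_\sigma(w)=1+2\sum_{i\ge1}e^{-2\pi^2\sigma^2i^2}\cos(2\pi it)=1+O(n^{-19}).$$

Each $W_{ij}$ has density $\gamma_\sigma/\Theta$, so $\Psi$ is within $O(n^{-17})$ of a Gaussian matrix. For a Gaussian matrix, the bound on $\|\Psi v\|_\infty$ fails with probability at most $2d/n^2$. We therefore accept with probability at least $\mathbb P(\text{success})-O(1/n)$.

Now let $V=AS/q+E\bmod1$, where the columns of $S$ and $E$ are independent LWE secrets and errors. The columns of $W-E$ lie in the lattice

$$\Lambda=\mathbb Z^d+q^{-1}A\mathbb Z^\ell,$$

which is a union of at most $q^\ell$ cosets of $\mathbb Z^d$. Since $v$ is integral,

$$\omega:=(W-E)v\in\Lambda,\qquad z=(\omega+Ev)/\sigma+\nu g.$$

We have $\mathbb E\|Ev\|_2\le\ell R\sqrt d/q\le\nu/n^2$. Hence $\|Ev\|_2\le\nu/n$ except with probability $1/n$. In that case, acceptance implies the following event:

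$$\|\omega\|_\infty\le2R\log n+1,\ \text{ and the solver succeeds on }(\Psi,z)\text{ for some hint}. \tag{6}$$

Condition on everything except $g$. Replacing $z$ by $\omega/\sigma+\nu g$ changes the probability of (6) by at most $\|Ev\|_2/(\sigma\nu)\le1/n$.

After this replacement, fix $A,S,E,W,g$ and the solver's random choices. Together these are independent of $v$. List the solver's outputs for all hints and all points $\omega\in\Lambda$ in the cube of (6). This list does not depend on $v$, and has at most $hq^\ell(7R\log n)^d$ members. A fixed set of at most $K$ indices meets $\operatorname{supp}v$ in $k_0$ or more points with probability at most $2^k(K/n)^{k_0}$. By a union bound, we accept with probability at most the middle term of (5), plus $2/n$.

It remains to pass between the two laws of $V$, one column at a time. Given an LWE challenge $(A,u)$, use $u$ as a randomly chosen column of $V$. Generate the earlier columns from $A$ with fresh secrets and errors, and take the later columns uniform. The advantage of this test is $1/n$ times the difference of the two acceptance probabilities above. This proves (5). □

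## 3. Hardness of $\ell^p$ minimization

In this section the matrix is rounded first, and the measurements are then exact.

**Theorem 3.1.** *Fix $B>0$ and $\rho,\epsilon\in(0,1)$. Suppose that either*

*(i) assumption P holds and $K=\lfloor N^\theta\rfloor$ for a fixed $\theta\in(0,1)$; or*

*(ii) assumption S holds and $K=\lceil(\log N)^\kappa\rceil$ for a fixed $\kappa\ge\max(4/\epsilon,4/c_0)$.*

*Let $M\le\rho K\log(N/K)/\log K$ and $P=\lceil B\log_2N\rceil$. Let $\tilde\Phi=[\Phi]_P$, where $\Phi$ is an $M\times N$ Gaussian matrix. Let $x$ be independent of $\Phi$ and uniform among the vectors in $\{0,\pm1\}^N$ with $K$ nonzero entries.*

*Then any polynomial-size circuit that receives $(\tilde\Phi,\tilde\Phi x)$ and outputs $K$ indices finds, with high probability, fewer than $(\rho+\epsilon)K$ elements of $\operatorname{supp}x$.*

*Proof.* Apply theorem 2.2 with

$$\Psi=\Phi,\quad v=x,\quad R=\sqrt K,\quad\nu=2^{-P}/N,\quad k_0=\lceil(\rho+\epsilon)K\rceil,\quad \ell=\lfloor\sqrt K\rfloor,$$

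and with the least admissible prime $q$. Then $q=N^{O(1)}$.

The signs of $x$ are independent of $\Phi$ and of the support. By Hoeffding's inequality, with high probability

$$\|(\tilde\Phi-\Phi)x\|_\infty\le2^{1-P}\sqrt{K\log N}.$$

So, with high probability, the integer vector $2^P(\tilde\Phi x-[z]_P)$ has entries bounded by $2\sqrt{K\log N}+2$. Let the hint be this vector when the bound holds, and zero otherwise. Then $h\le(5\sqrt{K\log N})^M$. From $z$ and the hint, a solver can reconstruct $\tilde\Phi x$ and run the given circuit.

In case (i), $N=\ell^{O(1)}$. In case (ii), every fixed power of $N$ is eventually less than $\exp(\ell^{c_0})$. In both cases $N\,\mathrm{Adv}\to0$.

For large $N$, the logarithm of the middle term of (5) is at most

$$M(\log K+2\log\log N)+O(\sqrt K\log N)+K-(\rho+\epsilon)K\log(N/K).$$

This is at most $-(\epsilon/2-o(1))K\log(N/K)$, so the success probability tends to zero. □

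We next show that these hard instances satisfy the recovery condition of [2].

**Corollary 3.2.** *There are absolute constants $c,\theta_1>0$ with the following property. Assume (i) with $\theta\le\theta_1$, or (ii) with $\epsilon=1/4$. Fix $\beta>0$ and $B\ge1/2+3/\beta$, and let*

$$M=\Big\lfloor\frac{K\log(N/K)}{2\log K}\Big\rfloor,\qquad\frac{\beta}{\log N}\le p\le\frac{c}{\log K}.$$

*With high probability, every $K$-sparse vector is the unique solution of (1) for the matrix $\tilde\Phi$ and its own measurements. Nevertheless, for $x$ as in theorem 3.1, any polynomial-size circuit solves (1) on the input $(\tilde\Phi,\tilde\Phi x)$ with probability $o(1)$.*

*Proof.* Let $\mu_p=\mathbb E|Z|^p$ for $Z\sim N(0,1)$; Jensen's inequality gives $\mu_p\ge1/2$. Consider the restricted $p$-isometry property

$$(1-\delta)M\mu_p\|u\|_2^p\le\|\Phi u\|_p^p\le(1+\delta)M\mu_p\|u\|_2^p\quad\text{for all $10K$-sparse }u. \tag{7}$$

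By [2, theorem 2.4], with its parameter $a$ equal to $9$, any matrix satisfying (7) with $\delta<1/2$ recovers all $K$-sparse vectors through (1).

By [2, lemma 3.3] and a union bound over supports, a Gaussian matrix satisfies (7) with $\delta=2/9$, with high probability, when $M\ge C(K+pK\log(N/K))$. Here $C$ is absolute. Our $M$ meets this condition if $c$ and $\theta_1$ are small.

Finally,

$$\|(\tilde\Phi-\Phi)u\|_p^p\le MN^{(1/2-B)p}\|u\|_2^p\le e^{-3}M\|u\|_2^p.$$

The triangle inequality for $\|\cdot\|_p^p$ shows that $\tilde\Phi$ satisfies (7) with $\delta\le2/9+2e^{-3}<1/2$. Solving (1) therefore reveals $x$, and theorem 3.1 applies with $\rho=1/2$ and $\epsilon=1/4$. □

In case (ii), $p$ may be of order $1/\log\log N$. Some limit on the precision is necessary in theorem 3.1: with polynomially many digits, lattice basis reduction recovers integer signals from a single measurement [13].

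## 4. The computational threshold for Gaussian matrices

Let $f$ be a probability density on $[0,a]$, continuous on that interval. Let $U$ have density $f$, and write $G(u)=\mathbb P(U>u)$ for real $u$. Thus $m_*=\max_{[0,a]}(f+G)\ge1$.

The signal $x$ has a uniformly random support $\Sigma$ of size $K=\lfloor N^\theta\rfloor$. Its nonzero entries are independent copies of $\pm N^U$ with fair signs. Independently, $\Phi$ is a Gaussian matrix with $M=\lceil mK\rceil$ rows. An algorithm receives $[\Phi]_P$ and $[b]_P$, where $b=\Phi x$ and $P=\lceil B\log_2N\rceil$. The parameters $f,m,\theta,B$ are fixed as $N\to\infty$.

**Theorem 4.1.** *For every positive $m\ne m_*(f)$ there are $\theta_0,\gamma>0$ such that the following hold whenever $0<\theta<\theta_0$.*

*(i) If $m>m_*$ and $B\ge a+5$, a deterministic polynomial-time algorithm outputs $\Sigma$ with high probability. It does not need to know $f$ or $K$.*

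*(ii) If $m<m_*$ and assumption P holds, then for every $B$, any polynomial-size circuit that outputs $K$ indices misses more than $\gamma K$ elements of $\Sigma$ with high probability. Under assumption S, this remains true for precision $P\le K^{c_0/3}$ and circuits of size $\exp(K^{c_0/3})$.*

For $m>1$ and large $B$, the obstruction in (ii) is purely computational. To see this, let $S\ne\Sigma$ have $K$ elements. Given $x$, the distance from $b$ to the range of $\Phi_S$ is distributed as $\|x_{\Sigma\setminus S}\|_2\,\chi_{M-K}$, and $\|x_{\Sigma\setminus S}\|_2\ge1$. The distance is therefore below $s=N^{-2/(m-1)}$ with probability at most $s^{M-K}\le N^{-2K}$. This survives a union bound over $S$. For large $B$, rounding changes $\Phi u-b$ by less than $s/2$ for all $K$-sparse $u$ with $\|u\|_\infty\le N^a$. Exhaustive search on the rounded data thus finds $\Sigma$.

The proof of theorem 4.1 has three steps:

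(a) make an integer signal look like the entries of $x$ in a narrow band of magnitudes;

(b) show that each much larger entry uses up one measurement; and

(c) match the resulting lower bound with a greedy algorithm.

Steps (a) and (b) account for the two terms of (4).

For (a), fix $u_0\ge0$ and $\delta>0$. Let $x'\in\mathbb R^n$ have a uniformly random support of size $k\le K$. Let its nonzero entries be independent copies of $\pm N^{U'}$, with $U'$ uniform on $[u_0,u_0+\delta]$. Define

$$\Delta=N^{u_0}K^{-5},\qquad v_i=\operatorname{sign}(x'_i)\lfloor|x'_i|/\Delta\rfloor. \tag{8}$$

The rounding error in (8) is far larger than the precision of the data. We hide it in the lengths of the columns.

**Lemma 4.2.** *Let $\Psi$ be a $d\times n$ Gaussian matrix independent of $x'$, where $d=O(K)$. From $\Psi$ alone one can efficiently sample a positive diagonal matrix $D$ such that the law of $(\Psi D,\Delta D^{-1}v)$ is within $O(1/K)$ of the law of $(\Psi,x')$.*

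*Proof.* Put $\tau=K^{-3}$. Independently for each column $\psi$, draw $\xi$ uniformly from $[-\tau,\tau]$. Multiply $\psi$ by $e^\xi$ with probability

$$\min\big\{1,\ \exp\big(d\xi-(e^{2\xi}-1)\|\psi\|_2^2/2\big)\big\},$$

and otherwise leave it unchanged. This is a Metropolis step [14] for $\log\|\psi\|_2$, whose density is proportional to $\exp(dt-e^{2t}/2)$. It preserves the Gaussian law exactly. Hence, given the support, the $n-k$ columns outside it contribute no error.

For a column in the support, the step is rejected with probability $O(\tau d)$. For fixed $\xi$, the law of $e^\xi\psi$ is within $O(\tau d)$ of the Gaussian law. At a total cost $O(k\tau d)=O(1/K)$, we may therefore assume that the new entries are $\Delta v_ie^{-\xi_i}$, and that the new columns are Gaussian and independent of them.

Now $\log(\Delta|v_i|)$ differs from $\log|x'_i|$ by $O(K^{-5})$. So the law of $\log(\Delta|v_i|)-\xi_i$ is within $O(K^{-5}/\tau)$ of the law of $\log|x'_i|-\xi_i$. Since $\log|x'_i|$ is uniform on an interval of length $\delta\log N$, the latter law is within $O(\tau)$ of that of $\log|x'_i|$. Summing over the $k$ entries gives $O(1/K)$. □

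For (b), let $f_+$ be a fixed probability density that is a step function supported in $[u_0+2\delta,a]$. Let $\pi$ be the law of $\pm N^{U_+}$, where $U_+$ has density $f_+$.

**Lemma 4.3.** *Let $\Psi,x'$ be as in lemma 4.2, with $d/K$ bounded below. Let $j\le K$ and $\theta<\delta$. From $\Psi$ alone one can efficiently sample a $(j+d)\times(j+n)$ matrix $\Phi'$, a vector $y$, and a matrix $Q_2$ with orthonormal columns, such that*

$$\Phi'\binom{x^+}{x'}=y+Q_2\Psi x' \tag{9}$$

*for a random $x^+\in\mathbb R^j$. The law of $(\Phi',x^+,x')$ is within $o(1)$ of the law under which the three are independent, $\Phi'$ is Gaussian, and $x^+\sim\pi^{\otimes j}$.*

*Proof.* Independently sample Gaussian matrices $H$ and $\Gamma$, of sizes $(j+d)\times j$ and $j\times n$, and a vector $w\sim\pi^{\otimes j}$. Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of the range of $H$ and of its orthogonal complement. Put

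$$\Phi'=\big(H\ \big|\ Q_1\Gamma+Q_2\Psi\big),\qquad y=Hw,\qquad x^+=w-H^\dagger Q_1\Gamma x',$$

where $H^\dagger$ is the pseudoinverse. Then (9) holds, and $\Phi'$ is Gaussian and independent of $x'$.

With high probability $\|H^\dagger\|=O(K^{-1/2})$, by the standard bounds on Gaussian singular values [15], and $\|\Gamma x'\|_2=O(\sqrt K\|x'\|_2)$. On this event,

$$\|x^+-w\|_1=O(\sqrt K\|x'\|_2)=O(KN^{u_0+\delta}).$$

The density of $\pi$ is $f_+(\log_N|t|)/(2|t|\log N)$, a function of variation $O(N^{-u_0-2\delta})$. Translating $\pi$ by $s$ therefore moves it a distance $O(|s|N^{-u_0-2\delta})$. Given everything except $w$, the law of $x^+$ is thus within $O(KN^{-\delta})=o(1)$ of $\pi^{\otimes j}$. □

*Proof of theorem 4.1(ii).* Choose $u_0<a$ with $f(u_0)>0$ and $f(u_0)+G(u_0)>m$. If the maximum in (4) is attained where $f>0$, this is possible by continuity. Otherwise $m<m_*\le1$, and a point near the left end of the support of $f$ will do.

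By continuity, we can then choose $\delta,f_0>0$ and $t\ge0$, with $f_0+t>m$, such that

$$f\ge f_0\mathbf 1_{[u_0,u_0+\delta]}+tf_+ \tag{10}$$

for a step density $f_+$ as above. If $t=0$, the last term is omitted. Choose $0<f_1<f_2<f_0$ and $t_1\ge0$ with $f_1+t_1>m$, where $t_1<t$ unless both are zero. Set

$$d=\lfloor f_1K\rfloor,\quad j=\lfloor t_1K\rfloor,\quad k=\lfloor f_2\delta K\rfloor,\quad n=N-K+k,\quad\gamma=(f_2-f_1)\delta/2.$$

For large $N$ we have $M\le j+d$. Since a circuit can ignore rows, we may assume $M=j+d$.

Inequality (10) writes the law of each nonzero entry as a mixture. The entry has the narrow-band law with probability $f_0\delta$, the law $\pi$ with probability $t$, and some third law otherwise. With high probability there are at least $k$ entries of the first type and $j$ of the second. Generate the $K$ values in order, before assigning their positions, and designate the first $k$ and the first $j$ of these two types.

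By averaging, we can fix the positions and values of all undesignated entries, and the positions of the $j$ designated large entries, while lowering the circuit's success probability by at most $o(1)$. The signal now consists of a fixed part $x^0$, a part with law $\pi^{\otimes j}$, and an independent copy of $x'$ on the remaining $n$ coordinates.

We build a solver for theorem 2.2, with $v$ as in (8), no hint, and

$$R=N^\delta K^{11/2},\qquad\nu=2^{-P}N^{-a-3},\qquad k_0=\lceil k-\gamma K\rceil.$$

Given $(\Psi,z)$, it forms $\Psi D$ by lemma 4.2, and applies the construction of lemma 4.3 to this matrix. It then adds fresh Gaussian columns $\Phi^0$ for $x^0$. Call the full matrix $\Phi$, and let $x$ consist of $x^0$, $x^+$ and $\Delta D^{-1}v$. By the two lemmas, $(\Phi,x)$ has the required joint law up to an error $o(1)$. Moreover,

$$\Phi x=\Phi^0x^0+y+\Delta Q_2\Psi v.$$

The solver evaluates the right side with $z$ in place of $\Psi v$. The resulting error is $\Delta\nu\|g\|_2$, which is at most $2^{-P}N^{-2}$ with high probability. Under the required law, each coordinate of $\Phi x$ is, given $x$, Gaussian with variance at least one. It lies this close to a multiple of $2^{-P}$ with probability $O(N^{-2})$. So with high probability the solver obtains $[\Phi x]_P$ exactly, and it runs the circuit. If the circuit misses at most $\gamma K$ elements of $\operatorname{supp}x$, the solver succeeds.

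Take $\ell=\lfloor\sqrt K\rfloor$ and the least admissible prime $q$, so that $\log q=O(P+\log N)$. Under either set of hypotheses in (ii), we have $n\,\mathrm{Adv}\to0$ and $\ell\log q=o(K)$. The logarithm of the middle term of (5) is at most

$$K\log N\,\big[f_1(\delta+6\theta)-(f_2\delta-\gamma)(1-\theta)+o(1)\big].$$

At $\theta=0$ the bracket is $-\gamma+o(1)$. It is therefore negative for all $\theta$ below some $\theta_0<\delta$ that depends only on $f$ and $m$. By (5), the success probability tends to zero. □

We turn to (c). The algorithm is orthogonal matching pursuit with occasional pruning, in the spirit of [16]. It is known that unequal magnitudes help successive decoding [17, 18], and our treatment of columns outside the support follows Tropp and Gilbert [19]. What we need here is the exact constant (4).

For a set $S$, let $\hat x_S$ be the least-squares fit to $b$ supported on $S$, and let $r_S=b-\Phi\hat x_S$. Write $\varphi_i$ for the columns of $\Phi$. The algorithm uses rounded data throughout. It starts with $S=\emptyset$ and $T=1+\|b\|_1$, and repeats the following round, giving up if $T<1/N$.

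1. Repeat $L=\lceil M/\sqrt{\log N}\rceil$ times: add to $S$ an index maximizing $|\langle\varphi_i,r_S\rangle|$, and then, if $\|r_S\|_2\le1$, stop and output $S$.
2. Halve $T$, and retain in $S$ only the indices with $|(\hat x_S)_i|\ge T$.

This takes polynomial time in exact rational arithmetic.

Put $\Sigma(T)=\{i:|x_i|\ge T\}$. Call a proper subset $S$ of $\Sigma$ *$\zeta$-admissible* if, for some $T>0$,

$$|S\,\triangle\,\Sigma(T)|\le\zeta K\qquad\text{and}\qquad\|x_{\Sigma\setminus S}\|_\infty\le KT.$$

**Lemma 4.4.** *If $m>m_*$, there are $\eta,\zeta,\theta_0>0$ such that, for $\theta<\theta_0$, with high probability every $\zeta$-admissible $S$ satisfies*

$$\max_{i\in\Sigma}\langle\varphi_i,r_S\rangle^2\ge2(1+\eta)\log N\,\|r_S\|_2^2. \tag{11}$$

*Proof.* Put $\epsilon=m-m_*$. Choose $\eta\in(0,1)$ so that

$$(1-\eta)^3(s+\epsilon/2)\ge(1+\eta)^2(s+\eta)\qquad\text{for }0\le s\le\|f\|_\infty. \tag{12}$$

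With high probability, the empirical distribution function of the exponents $\log_N|x_i|$, $i\in\Sigma$, is uniformly within $K^{-1/3}$ of the distribution function of $U$. The function $s\mapsto N^{2(s-u)}\mathbf 1_{s\le u}$ has variation at most two, and $f$ is uniformly continuous. Hence, uniformly in $T>0$ and $u\in[0,a]$, for large $N$,

$$|\Sigma(T)|=K\big(G(\log_NT)+o(1)\big),\qquad\sum_{|x_i|\le N^u}x_i^2\le N^{2u}\frac{K(f(u)+\eta)}{2\log N}. \tag{13}$$

Fix such an $x$ and an admissible $S$, and put $w=x_{\Sigma\setminus S}$. Order the entries of $w$ by decreasing magnitude. Let $w'$ retain the shortest initial segment with $\|w'\|_2^2\ge\eta\|w\|_2^2$, and let $\lambda=N^u$ be the last magnitude retained. By minimality and (13),

$$\lambda\|w'\|_1\le\|w'\|_2^2,\qquad(1-\eta)\|w\|_2^2\le\lambda^2\frac{K(f(u)+\eta)}{2\log N}. \tag{14}$$

Since $\lambda\le KT$, we have $\log_NT\ge u-\theta$. Provided $\theta\|f\|_\infty+2\zeta\le\epsilon/2$, it follows that

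$$M_S:=M-|S|\ge K\big(m-G(u)-\theta\|f\|_\infty-2\zeta\big)\ge K\big(f(u)+\epsilon/2\big). \tag{15}$$

Condition on $\Phi_S$, and project $\Phi w'$ and $\Phi w$ onto the orthogonal complement of its range. The second projection is $r_S$. In an orthonormal basis, their coordinates form $M_S$ independent Gaussian pairs, with variances $\|w'\|_2^2$ and $\|w\|_2^2$ and covariance $\|w'\|_2^2$. The correlation is at least $\sqrt\eta$. Bernstein's inequality gives

$$\langle\Phi w',r_S\rangle\ge(1-\eta)M_S\|w'\|_2^2,\qquad\|r_S\|_2^2\le(1+\eta)M_S\|w\|_2^2, \tag{16}$$

except with probability $4\exp(-c\eta^3\epsilon K)$, where $c>0$ is absolute. There are at most $(K+1)(e/\zeta)^{\zeta K}$ admissible sets. For small $\zeta$, with high probability (16) holds for all of them.

By (14) and (16), $\max_{i\in\Sigma}|\langle\varphi_i,r_S\rangle|\ge(1-\eta)M_S\lambda$. Therefore

$$\frac{\max_{i\in\Sigma}\langle\varphi_i,r_S\rangle^2}{\|r_S\|_2^2}\ge\frac{(1-\eta)^3}{1+\eta}\cdot\frac{2M_S\log N}{K(f(u)+\eta)}.$$

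Now (15) and (12) give (11). □

*Proof of theorem 4.1(i).* Take $\eta,\zeta,\theta_0$ from lemma 4.4, reducing $\theta_0$ so that $\theta_0\le\eta/2$. Since $m>1$, with high probability all singular values of $\Phi_\Sigma$ have order $\sqrt K$ [15], and all columns of $\Phi$ have norm $O(\sqrt K)$. Hence, for every $S\subseteq\Sigma$,

$$\|r_S\|_2\asymp\sqrt K\|x_{\Sigma\setminus S}\|_2,\qquad\|\hat x_S-x\|_2=O(\|x_{\Sigma\setminus S}\|_2). \tag{17}$$

The same singular value bounds show that rounding changes $r_S$ and $\hat x_S$ by $O(K^2N^{a-B})=O(N^{-2})$. The nonzero entries of $x$ have magnitude at least one. So among subsets of $\Sigma$, the stopping test is passed only by $\Sigma$ itself. For proper subsets, rounding changes every correlation by $o(\|r_S\|_2)$.

Consider first a restricted run, in which step 1 maximizes only over $i\in\Sigma$. We claim that every round begins with

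$$\|x_{\Sigma\setminus S}\|_2\le2T\sqrt K,\qquad|S\,\triangle\,\Sigma(T)|\le\zeta K/2. \tag{18}$$

This holds initially, since $T>\|x\|_\infty$. Suppose it holds at the start of a round in which the run does not stop. As $L=o(K)$, all sets visited in step 1 are admissible.

Adding $i$ lowers $\|r_S\|_2^2$ by at least $\langle\varphi_i,r_S\rangle^2/\|\varphi_i\|_2^2$. By (11), each addition multiplies $\|r_S\|_2^2$ by at most $1-c'\log N/K$, for a constant $c'>0$. After $L$ additions, (17) gives

$$\|\hat x_S-x\|_2=o(T\sqrt K).$$

Let $S'$ be the set retained at threshold $T/2$. Then

$$\|x_{\Sigma\setminus S'}\|_2\le(T/2)\sqrt K+o(T\sqrt K)\le T\sqrt K.$$

An index in $S'\,\triangle\,\Sigma(T/2)$ either has $T/4\le|x_i|\le T$ or has estimation error above $T/4$. There are $o(K)$ indices of the first kind by (13), and $o(K)$ of the second by the error bound. This proves (18) for the next round.

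While $S\ne\Sigma$, (18) forces $2T\sqrt K\ge1$. The restricted run therefore outputs $\Sigma$ within $O(\log N)$ rounds, before it would give up. It makes $O(K\sqrt{\log N})$ additions.

This run depends only on $x$ and $\Phi_\Sigma$. For $i\notin\Sigma$ and each proper subset $S$ that it visits, $\langle\varphi_i,r_S\rangle/\|r_S\|_2$ is therefore standard normal. The probability that any of these variables has square above $(2+\eta)\log N$ is

$$O\big(NK\sqrt{\log N}\cdot N^{-1-\eta/2}\big)=o(1).$$

Comparing with (11), we see that with high probability no index outside $\Sigma$ ever attains the maximum in step 1. The actual run then coincides with the restricted one. □

## 5. Conclusions

For Gaussian matrices and data with $O(\log N)$ digits, the disappearance of the logarithm from (2) cannot in general be realized efficiently unless LWE is easy. For very sparse signals whose magnitudes are spread over a polynomial range, (4) identifies the attainable gain. At each scale, an algorithm needs one measurement for every larger entry, together with a number proportional to the density of entries at that scale. A greedy method already meets this requirement.

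Two restrictions remain. The threshold is exact only in the limit $\theta\to0$. Also, our lower bound for signals of equal magnitudes is smaller than the basis pursuit bound by a factor of order $\log K$. For this reason corollary 3.2 requires $p=O(1/\log K)$, and we do not prove hardness for a fixed $p$.
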